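# Convergence of Learning from Activity Description via the AM–GM Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main theorem of Nguyen et al. (2021), which bounds the convergence rate of an agent trained only on descriptions of its own actions. The assumptions and the constant are unchanged. Earlier arguments first bound a Kullback–Leibler (KL) divergence and then convert it to a distance with Pinsker's inequality. Ours multiplies Bayes' rule across epochs and applies the inequality of arithmetic and geometric means (AM–GM). This bounds a weighted sum of squared errors directly, with no potential function, convexity lemma, or information-theoretic inequality.

## 1 Introduction

An agent that follows verbal requests must learn which actions each request calls for. In the ILIAD protocol of Nguyen et al. (2021), its only supervision is a teacher who says what the agent has just done. Their algorithm ADEL treats each description as a request that the agent has fulfilled, and fits a policy to the resulting pairs. Their main theorem concerns an epoch-based version with horizon one. After $t$ epochs, the averaged action distribution is within

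$$\frac{1}{\sigma_{\min}}\sqrt{\frac{2\ln|\mathcal A|}{t}}$$

of the true one in Euclidean norm. Here $\mathcal A$ is the action set and $\sigma_{\min}$ is the least singular value of the teacher's matrix.

The epoch update is the classical expectation–maximization (EM) iteration for mixture weights. The shortest analyses of this iteration that we know are those of Zhao (2021) and Lin et al. (2021). Both bound a log-likelihood gap, from which the theorem follows by Pinsker's inequality. Table 1 compares these routes with ours.

| Route | Control of the iterates | Passing to the average | Passing to Euclidean distance |
|---|---|---|---|
| Nguyen et al. (2021) | KL potential, Jensen, entropy bound | Jensen, triangle inequality | Pinsker, norm comparison |
| Zhao (2021) | KL potential, Jensen, bound on initial KL | Convexity of the gap | Pinsker, norm comparison |
| Lin et al. (2021) | Jensen, telescoping log-gradient | Log-convexity lemma, Jensen | Pinsker, norm comparison |
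| This paper | Telescoping product | AM–GM | Probabilities are at most 1; $e^x\le 1+2x$ on $[0,1]$ |

*Table 1. Ingredients of four routes to Theorem 1. All four also use the definition of $\sigma_{\min}$.*

Our proof has two steps. AM–GM, applied to one action and one description at a time, bounds a chi-square divergence between distributions of descriptions. That divergence is a sum of squared errors with weights at least one, so it dominates the squared Euclidean distance term by term. The telescoping idea in the first step comes from Cohen et al. (2019) and Lin et al. (2021), as explained in §4.

## 2 ILIAD: The One-Step Setting

**Environment.** The action set $\mathcal A$ is finite, of size $K$. Requests and descriptions belong to a countable set $\mathcal D$. With horizon one, an execution consists of a start state and an action. We fix the start state $s$, condition on it throughout, and omit it from the notation.

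**Execution episode.** The world draws a request from a distribution $q^\star$ on $\mathcal D$. Given a request $d$, an optimal policy draws an action from $\pi^\star(\cdot\mid d)$. The *true marginal* over actions is

$$p^\star(a)=\sum_d q^\star(d)\,\pi^\star(a\mid d).$$

The agent acts with its own policy. If it takes action $a$, the teacher returns a description drawn from a distribution $P(\cdot\mid a)$.

**Consistency of the teacher.** Following Nguyen et al., we assume that the teacher describes actions according to the ground-truth conditional:

$$p^\star(a)\,P(d\mid a)=q^\star(d)\,\pi^\star(a\mid d).$$

Regard $P$ as a matrix with rows indexed by descriptions and columns by actions. Summing over $a$ gives $q^\star=Pp^\star$.

## 3 EpochADEL: Learning by Repeated Bayes Updates

The initial policy $\pi_1(\cdot\mid d)$ is uniform for every $d$. In epoch $n$, the agent answers requests with $\pi_n$ and collects descriptions. Its actions and their descriptions have distributions

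$$p_n(a)=\sum_d q^\star(d)\,\pi_n(a\mid d),\qquad q_n=Pp_n. \tag{1}$$

Thus an action–description pair has probability $p_n(a)P(d\mid a)$. The agent fits $\pi_{n+1}$ to these pairs by maximum likelihood.

**Theoretical analysis.** We keep the two remaining hypotheses of Nguyen et al.

**Assumption 1 (Exact fitting).** The policy class is realizable and each likelihood problem is solved optimally at the population level. That is, the new policy is the conditional distribution of the action given its description:

$$\pi_{n+1}(a\mid d)=\frac{p_n(a)\,P(d\mid a)}{q_n(d)}\qquad\text{whenever } q_n(d)>0. \tag{2}$$

**Assumption 2 (Informative descriptions).** The least singular value $\sigma_{\min}=\min_{\|v\|_2=1}\|Pv\|_2$ is positive.

**Theorem 1 (Main Result; Nguyen et al., 2021).** *For every start state and every integer $t\ge1$,*

$$\Big\|p^\star-\frac1t\sum_{n=1}^t p_n\Big\|_2\le\frac1{\sigma_{\min}}\sqrt{\frac{2\ln K}{t}}.$$

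In the original notation, $p^\star$ is $\mathbb P^\star(e\mid s_1)$ and $p_n$ is $\mathbb P_n(e\mid s_1)$. Appendix A.1 proves the theorem from (1), (2), and $q^\star=Pp^\star$.

## 4 Related Work

**Learning from descriptions.** The protocol, the algorithm, and all three convergence statements in this paper are due to Nguyen et al. (2021). Misra et al. (2024) study the same kind of feedback and prove regret bounds for a different algorithm.

**EM for mixture weights.** Eliminating the policy from (1) and (2) gives the iteration of Richardson (1972) and Lucy (1974), which is also the portfolio algorithm of Cover (1984). Its analysis through KL divergence goes back to Csiszár and Tusnády (1984), Vardi et al. (1985), and Iusem (1992). Zhao (2021) gives a short proof of this type with rate $\ln K/t$, for both the average and the last iterate. Aubin-Frankowski et al. (2022) obtain a sublinear rate through mirror descent.

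**Connection to log-convexity arguments.** The closest work is that of Cohen et al. (2019) on John ellipsoids and Lin et al. (2021) on Cover's method and its quantum extension. They telescope the multiplicative update and pass to the average by proving that the logarithm of the gradient is convex. In our notation, the argument of Lin et al. yields

$$\sum_d P(d\mid a)\,\frac{q^\star(d)}{\bar q(d)}\le K^{1/t},$$

where $\bar q$ is the average of $q_1,\dots,q_t$. Our Lemma 1 is the $p^\star$-average of this inequality, so it could also be extracted from their proof.

We simplify that route in two places. First, we apply AM–GM to the entries of Bayes' rule, much as in the textbook proof of Hölder's inequality, and this replaces the convexity lemma. Second, we read the result as a chi-square bound, which removes the log-likelihood gap and Pinsker's inequality. We have not found this proof of Theorem 1 in the literature.

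## 5 Conclusion

The convergence rate of EpochADEL follows from Bayes' rule and AM–GM. The factor $\ln K$ appears because an action's probability starts at $1/K$ and can never exceed one. Like the original theorem, our argument assumes exact fitting and horizon one. It does not address sample complexity.

## References

- Aubin-Frankowski, P.-C., Korba, A., and Léger, F. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. *NeurIPS*, 2022.
- Cohen, M. B., Cousins, B., Lee, Y. T., and Yang, X. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019. arXiv:1905.11580.
- Cover, T. M. An algorithm for maximizing expected log investment return. *IEEE Trans. Inf. Theory*, 30(2):369–373, 1984.
- Csiszár, I. and Tusnády, G. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Suppl. 1:205–237, 1984.
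- Iusem, A. N. A short convergence proof of the EM algorithm for a specific Poisson model. *Rev. Bras. Probab. Estat.*, 6(1):57–67, 1992.
- Lin, C.-M., Cheng, H.-C., and Li, Y.-H. Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis. arXiv:2110.00747, 2021.
- Lucy, L. B. An iterative technique for the rectification of observed distributions. *Astron. J.*, 79:745–754, 1974.
- Misra, D., Pacchiano, A., and Schapire, R. E. Provable interactive learning with hindsight instruction feedback. arXiv:2404.09123, 2024.
- Nguyen, K., Misra, D., Schapire, R., Dudík, M., and Shafto, P. Interactive learning from activity description. *ICML*, 2021. arXiv:2102.07024.
- Richardson, W. H. Bayesian-based iterative method of image restoration. *J. Opt. Soc. Am.*, 62(1):55–59, 1972.
- Vardi, Y., Shepp, L. A., and Kaufman, L. A statistical model for positron emission tomography. *J. Amer. Statist. Assoc.*, 80(389):8–20, 1985.
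- Zhao, R. Convergence rate analysis of the multiplicative gradient method for PET-type problems. arXiv:2109.05601, 2021.

## Appendix A: Theoretical Analysis of EpochADEL

Section A.1 proves Theorem 1. Sections A.2 and A.3 are not needed for that proof. They recover two further statements from the appendix of Nguyen et al.

**Notation.** A bar denotes the average over $n=1,\dots,t$, so $\bar q=P\bar p$. Let $\mathcal A^\star$ and $\mathcal D^\star$ be the supports of $p^\star$ and $q^\star$. We discard the descriptions that index zero rows of $P$, since $q^\star$ and every $q_n$ vanish there. As $p_1$ is uniform, $\bar q\ge q_1/t>0$ on those that remain.

**Denominators.** For all $n$, we have $p_n>0$ on $\mathcal A^\star$ and $q_n>0$ on $\mathcal D^\star$. Indeed, suppose $p_n>0$ on $\mathcal A^\star$, as is true for $n=1$. Then $q_n=Pp_n$ is positive wherever $q^\star=Pp^\star$ is. For $a\in\mathcal A^\star$, choose $d$ with $P(d\mid a)>0$. Then $d\in\mathcal D^\star$, and (1) and (2) give $p_{n+1}(a)\ge q^\star(d)\pi_{n+1}(a\mid d)>0$.

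### A.1 Proof of Convergence for the Marginal

**Lemma 1 (Chi-square bound).** $\displaystyle\sum_d\frac{q^\star(d)^2}{\bar q(d)}\le K^{1/t}.$

*Proof.* For $a\in\mathcal A^\star$ and $d\in\mathcal D^\star$, put $u_n(a,d)=\pi_{n+1}(a\mid d)/p_{n+1}(a)$. Equations (1) and (2) say, respectively, that

$$\sum_{d\in\mathcal D^\star}q^\star(d)\,u_n(a,d)=1,\qquad u_n(a,d)\,q_n(d)=P(d\mid a)\,\frac{p_n(a)}{p_{n+1}(a)}. \tag{3}$$

Apply AM–GM to each of the averages $\bar u(a,d)$ and $\bar q(d)$. The product telescopes, and $p_1(a)/p_{t+1}(a)\ge 1/K$, so

$$\bar u(a,d)\,\bar q(d)\ \ge\ \Big(\prod_{n=1}^t u_n(a,d)\,q_n(d)\Big)^{1/t}=P(d\mid a)\Big(\frac{p_1(a)}{p_{t+1}(a)}\Big)^{1/t}\ \ge\ \frac{P(d\mid a)}{K^{1/t}}. \tag{4}$$

Multiply by $p^\star(a)q^\star(d)/\bar q(d)$ and sum over $a$ and $d$. The left side sums to $1$, by the first identity in (3). The right side sums to $K^{-1/t}\sum_d q^\star(d)^2/\bar q(d)$, because $Pp^\star=q^\star$. ∎

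*Proof of Theorem 1.* Let $x=(\ln K)/t$. Since $\sigma_{\min}\|p^\star-\bar p\|_2\le\|q^\star-\bar q\|_2$, it suffices to show that $\|q^\star-\bar q\|_2^2\le2x$.

If $x>1$, this holds because $\|q^\star-\bar q\|_2^2\le\sum_d\big(q^\star(d)+\bar q(d)\big)=2$. If $x\le1$, then $\bar q(d)\le1$ and Lemma 1 give

$$\|q^\star-\bar q\|_2^2\ \le\ \sum_d\frac{\big(q^\star(d)-\bar q(d)\big)^2}{\bar q(d)}\ =\ \sum_d\frac{q^\star(d)^2}{\bar q(d)}-1\ \le\ e^x-1\ \le\ 2x.$$

The last step uses $\sum_{k\ge1}x^k/k!\le(e-1)x$ for $x\in[0,1]$. ∎

### A.2 Proof of Convergence to the Optimal Policy

Suppose the agent runs one more epoch with the averaged policy $\bar\pi$. Its actions have distribution $\bar p$, so exact fitting returns

$$\hat\pi_t(a\mid d)=\frac{\bar p(a)\,P(d\mid a)}{\bar q(d)}.$$

**Corollary 2.** *For every $a\in\mathcal A$ and $d\in\mathcal D^\star$, we have $\hat\pi_t(a\mid d)\to\pi^\star(a\mid d)$ as $t\to\infty$.*

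*Proof.* Theorem 1 gives $\bar p\to p^\star$, and hence $\bar q(d)\to q^\star(d)>0$. The limit is therefore $p^\star(a)P(d\mid a)/q^\star(d)$, which equals $\pi^\star(a\mid d)$ by consistency of the teacher. ∎

### A.3 Extension to Other Initial Policies

Nguyen et al. also record a bound for an arbitrary initial policy, in terms of $\mathrm{KL}(\mu\|\nu)=\sum_i\mu(i)\ln\big(\mu(i)/\nu(i)\big)$. It too follows from (4). Since the statement itself involves KL divergence, we finish with standard estimates and claim no novelty for them.

**Proposition 3.** *For any initial policy,*

$$\|p^\star-\bar p\|_2\le\frac1{\sigma_{\min}}\sqrt{\frac{2\,\mathrm{KL}(p^\star\|p_1)}{t}}.$$

*Proof.* We may assume $p_1>0$ on $\mathcal A^\star$, as otherwise the bound is infinite. The positivity argument above then applies, and (3) and (4) remain valid except for the last inequality in (4).

On $\mathcal A^\star\times\mathcal D^\star$, define the probability distributions $J(a,d)=p^\star(a)P(d\mid a)$ and $W(a,d)=p^\star(a)q^\star(d)\bar u(a,d)$. On the support of $J$, inequality (4) reads

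$$\frac{q^\star(d)}{\bar q(d)}\cdot\frac{J(a,d)}{W(a,d)}\le\Big(\frac{p_{t+1}(a)}{p_1(a)}\Big)^{1/t}.$$

Taking logarithms and averaging under $J$ gives

$$\mathrm{KL}(q^\star\|\bar q)+\mathrm{KL}(J\|W)\le\frac{\mathrm{KL}(p^\star\|p_1)-\mathrm{KL}(p^\star\|p_{t+1})}{t}.$$

The function $y\ln y$ has second derivative at least $1$ on $(0,1]$. Hence $y\ln(y/z)\ge y-z+\tfrac12(y-z)^2$ for $y\in[0,1]$ and $z\in(0,1]$. Summing shows that $\mathrm{KL}(\mu\|\nu)\ge\tfrac12\|\mu-\nu\|_2^2\ge0$ for any two distributions. Therefore

$$\sigma_{\min}^2\|p^\star-\bar p\|_2^2\le\|q^\star-\bar q\|_2^2\le2\,\mathrm{KL}(q^\star\|\bar q)\le\frac{2\,\mathrm{KL}(p^\star\|p_1)}{t}.\qquad∎$$
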